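# Should Everyone Start Finite-Time Social Distancing on the Same Day?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each individual can be asked to distance only once, for a time $D$, should all start together? We study this question for the final size of the homogeneously mixing SIR epidemic, when distancing lowers a person's susceptibility by a fraction $p$ and infectivity by a fraction $q$. If $pq=0$, the best common date is the unique optimal policy. If $pq>0$ and this date is not the initial time, staggering the dates does strictly better. For $pq>0$ and $D\to0$, the best dates follow a parabolic law with width of order $D^{1/3}$, and staggering multiplies the effective duration by $(p+q)/(p+q-pq)$. For $p,q<1$ and fixed initial data, it adds only a bounded time, however large $D$ is. For total lockdown ($p=q=1$) we compute the limiting multiplier as $D\to\infty$, both for fixed initial data and for an exponentially small initial prevalence. Two consecutive shifts attain it.

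## 1. Introduction

Distancing of limited duration cannot stop an epidemic before herd immunity is reached, but it can reduce the overshoot. For the SIR model, the best way to do so is known when one control applies to the whole population. Ketcheson [9] and Bliman, Duprez, Privat and Vauchelet [2] treated a prescribed time interval. Bliman and Duprez [1] freed the starting date, and showed that the optimum is a maximal lockdown with a unique onset. Feng, Iyer and Li [7] and Britton and Leskelä [3] showed that nothing is gained by cutting this lockdown into pieces or by diluting it.

A limit on duration, however, often expresses what each person can bear. Once the starting date is free, it need not be the same for everyone. We therefore optimize over the *distribution* of starting dates, each individual keeping one uninterrupted window of length $D$.

Letting groups take turns is not a new idea. Meidan et al. [10] simulated a weekly alternation of two cohorts, and Ely, Galeotti and Steiner [5] analysed rotation inside an organization. Sheffield [11] studied the coordination of subpopulations at low prevalence. Di Lauro, Kiss and Miller [4] found that a one-shot intervention is best timed separately in weakly coupled communities. These works concern repeated schedules or pre-existing communities. Here the individuals are identical and mix homogeneously, and the policy creates all the heterogeneity. The optimality theorems of [1, 3, 7] do not apply, because the resulting reduction of transmission need not satisfy their constraints.

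Section 2 states four results. Theorem 1 says when staggering helps. Theorem 2 solves the problem asymptotically for short durations. Theorems 3 and 4 deal with long partial and total lockdowns. Section 3 gives numerical values, Sections 4 and 5 contain the proofs, and Section 6 concludes.

## 2. Problem description and main results

Fix $p,q\in[0,1]$ with $\alpha:=(1-p)(1-q)<1$, and a duration $D>0$. A *policy* is a finitely supported probability measure $P$ on $[0,\infty)$. The cohort $T$ has mass $P(\{T\})$ and is confined during $[T,T+D)$. With $\chi_T:=\mathbf 1_{[T,T+D)}$, its susceptible and infected proportions obey

$$
\dot s_T=-\beta(1-p\chi_T)Ys_T,\qquad \dot i_T=\beta(1-p\chi_T)Ys_T-\gamma i_T,\qquad Y:=\int(1-q\chi_T)\,i_T\,dP, \tag{1}
$$

with $s_T(0)=S_0$ and $i_T(0)=I_0$. We write $R:=\beta/\gamma$ and $S_h:=1/R$, and assume throughout that

$$S_0>S_h,\qquad I_0>0,\qquad S_0+I_0\le1.$$

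Let $S:=\int s_T\,dP$, $I:=\int i_T\,dP$ and $S_\infty(P):=\lim_{t\to\infty}S(t)$. The uncontrolled epidemic is denoted $(\bar S,\bar I)$. It crosses $S_h$ at a time $t_h>0$, when $\bar I$ takes its maximal value $I_{\max}$.

For $P=\delta_T$, system (1) reduces to

$$\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\gamma I, \tag{2}$$

with $u=1-(1-\alpha)\chi_T$. We recall from [1, Theorems 1 and 2] that $T\mapsto S_\infty(\delta_T)$ has a unique maximizer $T^*$, and that the maximum $S^*_\infty(D)$ is strictly increasing in $D$. Moreover $T^*=t_h$ if $\alpha=0$, and $T^*>0$ whenever $I_0$ is small enough.

We measure the value of staggering by the length of an equally effective common lockdown:

$$S^\sharp_\infty(D):=\sup_PS_\infty(P),\qquad D^\sharp:=\inf\{D'>0:\ S_\infty^*(D')\ge S_\infty^\sharp(D)\}\ \ge D .$$

A common lockdown depends on $p$ and $q$ only through $\alpha$. The first result shows that its optimality depends on how $\alpha$ is obtained.

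**Theorem 1.** *Let $D>0$.*

1. *If $pq=0$, then $\delta_{T^*}$ is the unique optimal policy, and $D^\sharp=D$.*
2. *If $pq>0$ and $T^*>0$, then $\frac12(\delta_{T^*-h}+\delta_{T^*+h})$ is strictly better than $\delta_{T^*}$ for all small $h>0$, and $D^\sharp>D$.*

For short durations, the best distribution of dates is explicit. Set

$$\kappa:=\frac{p+q}{1-\alpha},\qquad \Omega^2:=\beta\gamma I_{\max},\qquad w:=\Big(\frac{3pq\,D}{(p+q)\Omega^2}\Big)^{1/3}.$$

**Theorem 2.** *Let $pq>0$, and let $D\to0$ with all other data fixed. Then*

$$D^\sharp=\kappa D\Big(1-\frac3{10}\Omega^2w^2\Big)+O(D^2).$$

*If $S_\infty(P_D)\ge S^\sharp_\infty(D)-o(D^{5/3})$, then the law of $(T-t_h)/w$ under $P_D$ converges weakly to the law with density $\frac34(1-z^2)_+$.*

For long durations, the relative gain disappears unless the lockdown is total.

**Theorem 3.** *There is a constant $C$, depending on $\beta,\gamma,p,q,S_0,I_0$ but not on $D$, with the following properties.*

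1. *If $p<1$ and $q<1$, then $D^\sharp\le D+C$ for all $D>0$.*
2. *If exactly one of $p,q$ equals $1$, then $D^\sharp\le D+C\ln(\gamma D)$ for $\gamma D\ge2$.*

The remaining case requires two constants. For $T\in[0,t_h)$, put $\rho:=R\bar S(T)$, and let $\zeta(T)$ be the unique root $z\in(0,1)$ of

$$\ln\Big(1+\frac{\rho-1}{z}\Big)=\rho-1+\frac{\bar I(T)}{\bar S(T)}\,(z+\rho-1). \tag{3}$$

This is a final size relation. Suppose that part of the population is withdrawn for good at time $T$, in such a way that the total susceptible proportion tends to $S_h$. The fraction left active is then $(\zeta(T)+\rho-1)/\rho$, and it holds a share $\zeta(T)$ of the final susceptibles. The function $\zeta$ is continuous and tends to $0$ at $t_h$. Define

$$\zeta^*:=\max_{0\le T<t_h}\zeta(T),\qquad \xi:=1-\frac{R-1}{e^{R-1}-1}.$$

**Theorem 4.** *Let $p=q=1$. Then $D<D^\sharp\le2D$ for every $D>0$. Moreover:*

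1. *For fixed initial data, $\displaystyle\lim_{D\to\infty}D^\sharp/D=1+\min\{\tfrac12,\zeta^*\}$.*
2. *If the initial data depend on $D$, with $0<I_0=1-S_0\le e^{-\gamma D}$, then*

$$\lim_{D\to\infty}\frac{D^\sharp}{D}=\begin{cases}\dfrac32&\text{if }\xi\le\frac12,\\[2mm] 1+\dfrac{\xi(R-2\xi)}{R-1}&\text{if }\xi>\frac12.\end{cases}$$

*In both cases the limit is attained by two consecutive shifts, that is, by policies of the form $(1-\theta)\delta_T+\theta\delta_{T+D}$.*

The threshold $\xi=\frac12$ corresponds to $R\approx2.256$. Above it, in case 2, the first shift begins while prevalence is still exponentially small, and shields one cohort during the whole wave. The second shift then isolates the cohort that went through the wave.

## 3. Numerical illustrations

The values below are evaluations of the asymptotic formulas, not simulations. We use the parameters of [1]: $\beta=0.29$ and $\gamma=0.1$ per day, and $I_0=1-S_0\approx1.5\times10^{-5}$. Then $I_{\max}\approx0.288$.

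Take $\alpha=0.231$. If the measure acts only on susceptibility, or only on infectivity, staggering is useless. If it acts equally on both, then $p=q\approx0.519$ and $\kappa\approx1.35$. The half-width of the parabola is $w\approx4.5\,D^{1/3}$, with $w$ and $D$ in days.

For a long total lockdown with these initial data, $\zeta^*\approx0.35$, so $D^\sharp/D$ tends to about $1.35$. For an exponentially small initial prevalence the limits are as follows.

| $R$ | $\le2.256$ | $2.9$ | $3.5$ | $4.5$ | $6$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\lim D^\sharp/D$ | $1.5$ | $1.55$ | $1.60$ | $1.69$ | $1.79$ | $1.89$ | $\to2$ |

## 4. Proof of Theorems 1, 2 and 3

From now on time is scaled so that $\gamma=1$ and $\beta=R$. The letters $c,C$ denote positive constants independent of $P$, $D$ and $t$. Section 4.1 reduces (1) to a controlled SIR system, and Section 4.2 compares such a system with a common lockdown. The three theorems are then proved in turn.

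### 4.1 The aggregated system

Introduce the distribution of the final susceptibles, $d\nu:=s_T(\infty)\,dP/S_\infty$, and the confined fractions

$$m:=\int\chi_T\,dP,\qquad m_S:=\frac1S\int\chi_Ts_T\,dP,\qquad m_I:=\frac1I\int\chi_Ti_T\,dP,\qquad m_\nu:=\int\chi_T\,d\nu .$$

Notice that $\int m\,dt=\int m_\nu\,dt=D$. The pair $(S,I)$ solves (2) with

$$u=(1-pm_S)(1-qm_I)\in[\alpha,1].$$

Let $V(S):=S-S_h-S_h\ln(S/S_h)\ge0$, and let $E:=I+V(S)$ be the classical first integral of the uncontrolled system. Then

$$\dot E=-(1-u)I,\qquad E_0:=E(0)=I_{\max},\qquad E_\infty=V(S_\infty). \tag{4}$$

As $S_\infty<S_h$, maximizing $S_\infty$ amounts to minimizing $E_\infty$. Since $V''\ge S_h$ on $(0,1]$,

$$\int_t^\infty I=I(t)+S(t)-S_\infty\le\min\{1,C\sqrt{E(t)}\}. \tag{5}$$

Let $(\hat s,j)$ be the susceptible and infected proportions among never-confined individuals exposed to the same $Y$. Thus $(s_T,i_T)=(\hat s,j)$ up to time $T$. We have

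$$S_0e^{-R}\le\hat s\le s_T\le S_0,\qquad \frac{i_T}{s_T}\le\frac j{\hat s},\qquad (1-p)j\le i_T\le e^Rj. \tag{6}$$

The first chain follows from (5). The second inequality holds because $k=i_T/s_T$ solves $\dot k=R(1-p\chi_T)Y(1+k)-k$. The last chain follows from these two and from (1).

Let $n(t):=P((t,\infty))$ be the mass not yet confined. The function $Y$ jumps upwards at releases. At an onset date $T$ it loses $qP(\{T\})j$ out of at least $n(T-)j$. Hence

$$Y(T)\ge\frac{n(T)}{n(T-)}\,Y(T-), \tag{7}$$

with the conventions $n(0-)=1$ and $Y(0-)=I_0$.

The next quantity is a relative entropy, a standard Lyapunov function in replicator dynamics [8].

**Lemma 1.** *For all $t\ge0$, $\ K(t):=pR\int_t^\infty(m_\nu-m_S)Y\ge0$.*

*Proof.* Integrating the equations for $\ln S$ and $\ln s_T$ gives

$$K(t)=\ln\frac{S(t)}{S_\infty}-\int\ln\frac{s_T(t)}{s_T(\infty)}\,d\nu .$$

As $S(t)/S_\infty=\int s_T(t)/s_T(\infty)\,d\nu$, Jensen's inequality concludes. ∎

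### 4.2 Comparison with a common lockdown

For $v=1-u$, the inequality below is the theorem of Britton and Leskelä [3]. We need a version in which $v$ dominates $1-u$ only in an integrated sense.

**Lemma 2.** *Let $(S,I,u)$ come from a policy. Let $v:[0,\infty)\to[0,1-\alpha]$ be measurable with compact support, and assume that*

$$\int_0^\infty v\le(1-\alpha)D',\qquad \int_t^\infty(1-u)I\le\int_t^\infty vI\quad\text{for all }t\ge0.$$

*Then $S_\infty\le S^*_\infty(D')$. Equality requires $v=(1-\alpha)\mathbf 1_{[T,T+D')}$ almost everywhere, for some $T$.*

*Proof.* Put $H(t):=R\int_0^tI$ and $B(t):=R\int_0^t(1-u)I$, so that

$$I=S_0+I_0-S_0e^{B-H}-H/R,\qquad E_\infty=E_0-B_\infty/R.$$

Choose $t_1$ with $R\int_{t_1}^\infty vI=B_\infty$. Let $\bar v:=v\mathbf 1_{[t_1,\infty)}$, $\bar B(t):=R\int_0^t\bar vI$ and $\Lambda:=H-\bar B$. The hypothesis gives $\bar B\le B$, and therefore

$$I\le U(\Lambda)-\bar B/R,\qquad U(x):=S_0+I_0-S_0e^{-x}-x/R .$$

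The function $U$ is strictly concave and is maximal at $\Lambda_h:=\ln(RS_0)$.

Set $k:=\alpha/(1-\alpha)$. The function $\Lambda-k\bar B$ vanishes at $0$ and has derivative $RI(1-\bar v/(1-\alpha))\ge0$. For $b\in(0,B_\infty)$, let $t(b)$ be the first time at which $\bar B=b$. Then $f(b):=\Lambda(t(b))-kb$ is nonnegative and nondecreasing, while $g(b):=\Lambda_h-kb$ is nonincreasing. It follows that $\ell:=\inf_b\max\{f(b),g(b)\}\ge0$ lies between $f(b)$ and $g(b)$ for every $b$.

Thus $U(\ell+kb)\ge U(\Lambda(t(b)))$, strictly unless $f(b)=\ell$. Consequently

$$(1-\alpha)D'\ge\int\bar v=\int_0^{B_\infty}\frac{db}{RI(t(b))}\ge\int_0^{B_\infty}\frac{db}{RU(\ell+kb)-b}=:(1-\alpha)D''. \tag{8}$$

The denominators are bounded away from $0$. In particular $U(\ell)>0$, so the uncontrolled epidemic reaches $\bar S=S_0e^{-\ell}$ at some time $T$. During a common lockdown started at $T$, the corresponding function $B$ solves $\dot B=(1-\alpha)(RU(\ell+kB)-B)$. It reaches $B_\infty$ after a time $D''$. Hence $S_\infty\le S^*_\infty(D'')\le S^*_\infty(D')$.

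Equality forces equality in (8), that is, $\bar v=v$ and $f=\ell$ almost everywhere. Then $v=1-\alpha$ between $t(0+)$ and $t(B_\infty-)$, and $v=0$ elsewhere. ∎

### 4.3 Proof of Theorem 1

**The case $pq=0$.** Take $v:=(1-\alpha)m_\nu$. If $p=0$, all cohorts have the same state, so $\nu=P$ and $v=1-u$. If $q=0$, then $Y=I$ and $1-u=pm_S$, and the second hypothesis of Lemma 2 is Lemma 1.

In both cases $S_\infty(P)\le S_\infty^*(D)$. Equality requires $m_\nu=\chi_T$ almost everywhere, for some $T$. Then $\nu=\delta_T$, so $P=\delta_T$ and $T=T^*$.

**The case $pq>0$.** Let $J(T,D)$ be the value of $E_\infty$ for the policy $\delta_T$. This function is smooth, with

$$\partial_DJ=-(1-\alpha)I(T+D),\qquad \partial_TJ(T^*,D)=0.$$

Under the two-cohort policy of the statement, the states of the cohorts differ by $O(h)$. On each of the two intervals of length $2h$ during which exactly one cohort is confined, we thus have $m_S,m_I=\frac12+O(h)$, and

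$$1-u=\frac{1-\alpha}2+\frac{pq}4+O(h).$$

Compare with the common lockdown on $[T^*-\delta,T^*+D+\delta)$, where $\delta:=pqh/(2(1-\alpha))\le h/2$. The two controls agree outside these two intervals, and their integrals over each of them differ by $O(h^2)$. As the state varies by $O(h)$ on each interval, the resulting solutions of (2) differ by $O(h^2)$ at time $T^*+D+h$. Hence

$$E_\infty=J(T^*-\delta,D+2\delta)+O(h^2)=J(T^*,D)-pq\,I^*(T^*+D)\,h+O(h^2),$$

where $I^*$ corresponds to $\delta_{T^*}$. This is a strict improvement for small $h$. Finally $|\partial_DJ|\le1$, so $S^*_\infty$ is continuous, and $D^\sharp>D$. ∎

### 4.4 Proof of Theorem 2

**Step 1: an expansion uniform in $P$.** As $Y\le1$, we have $|\ln(s_T/s_{T'})|\le RD$ at all times. The equation $\frac d{dt}(s_T+i_T)=s_T-(s_T+i_T)$ then gives $|i_T-i_{T'}|\le CD$. Since $(1-u)I=I-(1-pm_S)Y$, it follows that

$$(1-u)I=\big((p+q)m-pq\,m^2\big)I+O(Dm).$$

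In particular $f:=R(1-u)SI$ has integral $O(D)$.

The differences $x:=S-\bar S$ and $y:=I-\bar I$ satisfy

$$\dot x=-R\bar Ix-RSy+f,\qquad \dot y=R\bar Ix+(RS-1)y-f .$$

By Gronwall's lemma they are $O(D)$ on $[0,t_h+1]$. Afterwards $RS\le1-c$ for small $D$, and $N:=|x|+|y|/c$ satisfies $\dot N\le C\bar IN+Cf$. As $\bar I$ is integrable, $y=O(D)$ uniformly in time.

Move the origin of time to $t_h$, and write $\bar I=E_0(1-\phi)$. Then (4) yields

$$\frac{E_0-E_\infty}{E_0}=(p+q)D-\mathcal L(m)+O(D^2),\qquad \mathcal L(m):=\int\big[(p+q)\phi m+pq(1-\phi)m^2\big]dt. \tag{9}$$

Here $\phi(t)=\frac12\Omega^2t^2+O(|t|^3)$, and $\phi$ is monotone on each side of $0$.

**Step 2: minimizing $\mathcal L$.** To leading order, this is the variational problem behind Epanechnikov's kernel [6]. Put

$$a:=\tfrac12(p+q)\Omega^2,\qquad b:=pq,\qquad m^\circ(t):=\frac a{2b}(w^2-t^2)_+ .$$

The choice of $w$ gives

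$$\int m^\circ=D,\qquad a\int t^2m^\circ=\tfrac15aw^2D,\qquad b\int(m^\circ)^2=\tfrac25aw^2D.$$

Subtract $aw^2m$ from the integrand of $\mathcal L$. For small $D$, the result is at least $aw^2m$ when $|t|>2w$. When $|t|\le2w$, it is at least

$$(1-Cw^2)\big[a(t^2-w^2)m+bm^2\big]-Cw^3m,$$

and the bracket is at least $b(m-m^\circ)^2-b(m^\circ)^2$. As $w^3=O(D)$, we get

$$\mathcal L(m)\ge\tfrac35aw^2D+\frac b2\int_{|t|\le2w}(m-m^\circ)^2+aw^2\int_{|t|>2w}m-CD^2. \tag{10}$$

Conversely, suppose that the dates have density $m^\circ/D$. Then $m$ is the convolution of $m^\circ$ with the uniform law on $[0,D]$. Thus $\int m^2\le\int(m^\circ)^2$ and $\int t^2m=\int t^2m^\circ+O(D^3)$, which gives $\mathcal L(m)\le\frac35aw^2D+CD^2$. A fine enough finitely supported approximation satisfies the same bound.

**Step 3: conclusion.** The largest possible decrease of $E$ is therefore

$$E_0(p+q)D\big(1-\tfrac3{10}\Omega^2w^2\big)+O(D^2).$$

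For a common lockdown of length $D'$, it is $(1-\alpha)E_0D'+O(D'^2)$. Indeed $I\le E_0$ gives the upper bound, and starting at the peak gives the lower bound. This proves the formula for $D^\sharp$.

For a policy within $o(D^{5/3})$ of the optimum, the two integral terms in (10) are $o(D^{5/3})$. The Cauchy–Schwarz inequality gives $\int|m-m^\circ|=o(D)$. Now $m/D$ is the density of $T$ plus an independent variable uniform on $[0,D]$, and $D=o(w)$. The weak convergence follows. ∎

### 4.5 Proof of Theorem 3

Let $N_D:=1$ in case 1 and $N_D:=\ln D$ in case 2. Put

$$y:=Y/I,\qquad \eta:=1-u-(1-\alpha)m_S.$$

**Step 1: the excess $\eta$.** We show that, for every nondecreasing $g:[0,\infty)\to[0,1]$,

$$\int_0^\infty g\,\eta\le CN_D. \tag{11}$$

Between switching times, $\dot Y=\big(RS(1-(1-\alpha)m_S)-1\big)Y$, so $\dot y=RS\eta\,y$.

If $q<1$, then $y\ge1-q$, and we set $\varepsilon:=0$. If $q=1$, we set $\varepsilon:=1/D$. In that case $p<1$, and $\eta=m_I-m_S+pm_S(1-m_I)$. By (6), $|\eta|\le C\min\{m,1-m\}$ and $y\ge c(1-m)$, so $|\eta|\le Cmy$. In all cases,

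$$\Big|RS\eta-\frac d{dt}\ln(y+\varepsilon)\Big|\le C\varepsilon m$$

between switching times, and the right-hand side has bounded integral.

At an onset date $T$, the function $y$ drops by at most $P(\{T\})\,j/I$. If $p<1$, then $j/I\le C$ by (6). If $p=1$, then $q<1$, and $z:=j/I$ satisfies

$$\dot z=Ry\big(\hat s-S(1-m_S)z\big)\le R-c(1-m)z.$$

As $\int m=D$, this gives $z\le CD$.

In case 1, the downward jumps of $\ln(y+\varepsilon)$ therefore sum to at most $C$. In case 2, by (7), the jump at $T$ is at most

$$\min\Big\{\ln\frac{n(T-)}{n(T)},\ \ C\ln D,\ \ CD\,P(\{T\})\Big\}.$$

Consider the first date at which $n\le1/D$. Use the first bound before it, the second at that date, and the third after it. The sum is at most $C\ln D$.

The oscillation of $\ln(y+\varepsilon)$ is also at most $CN_D$. Hence $\int_t^\infty RS\eta\le CN_D$ for all $t$. Since $g/(RS)$ is nonnegative, nondecreasing and bounded, (11) follows.

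We shall combine (11) with the following consequence of (1):

$$m_S(t)\le m_\nu(t)\exp\Big(R\int_t^\infty I\Big). \tag{12}$$

Let $\bar\alpha:=S_h\ln(S_0/S_h)/(S_0+I_0-S_h)$ be the critical intensity of [1, 2].

**Step 2: the case $\alpha>\bar\alpha$.** As $u\ge\alpha$, the function $S+I-(S_h/\alpha)\ln S$ is nondecreasing. Thus

$$I\ge S_0+I_0-S-\frac{S_h}\alpha\ln\frac{S_0}S .$$

The right-hand side is concave in $S$, and positive at $S_0$ and at $S_h$. It is therefore at least $c$ on $[S_1,S_0]$, for some $S_1<S_h$. By (5), $S\le S_1$ from time $1/c$ on.

Hence $I$ decays exponentially, uniformly over all policies, and (12) gives $\int m_S\le D+C$. With (11) we obtain $\int(1-u)\le(1-\alpha)D+C$. Lemma 2 with $v=1-u$ concludes.

**Step 3: the case $\alpha\le\bar\alpha$.** By (5) and (12), the nondecreasing function $g:=e^{-C\sqrt E}$ satisfies $gm_S\le m_\nu$. Since $-\dot E/E\le1-u$ and $g\ge1-C\sqrt E$,

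$$\ln\frac{E_0}{E_\infty}-2C\le\int g(1-u)\le(1-\alpha)D+CN_D .$$

It remains to show that a common lockdown of any length $D'$ can achieve $E_\infty\le Ce^{-(1-\alpha)D'}$. If $\alpha=0$, start it at $t_h$.

If $0<\alpha\le\bar\alpha$, a lockdown started at $0$ keeps $S$ above $S_h$, because the inequality of Step 2 is then an equality. One started at $t_h$ brings $S$ below $S_h$. So $S(T+D')=S_h$ for some $T\in[0,t_h]$, and for this date

$$E_\infty=I(T+D')\le\exp\Big(-(1-\alpha)D'+\alpha R\int_T^{T+D'}(S-S_h)\Big).$$

Under a permanent lockdown started at $T$, the function $S$ decreases exponentially fast to a limit below $S_h$. By compactness, this convergence is uniform in $T\in[0,t_h]$. The last integral is therefore bounded. ∎

## 5. Proof of Theorem 4

Let $p=q=1$. The best common lockdown of length $D'$ starts at $t_h$ and gives $E_\infty=E_0e^{-D'}$. Hence

$$D^\sharp=\sup_P\ \ln(E_0/E_\infty).$$

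Section 5.1 proves the bound $2D$. Section 5.2 constructs the two-shift policies. Sections 5.3 to 5.5 show that no policy does asymptotically better. The constants are uniform in case 2 as well, since $S_0$ and $E_0$ stay bounded away from $0$.

### 5.1 Two monotone quantities

At time $t$, call the cohort $T$ *waiting* if $T>t$, and *released* if $T+D\le t$. Let $S_w,I_w$ and $S_r,I_r$ be the susceptible and infected masses of these two classes. Then $Y=I_w+I_r$, and we put $X:=S_w+S_r$. Define

$$\omega_T(t):=\exp\Big(-\int_t^\infty\chi_T\Big),\qquad \bar\omega:=\frac{e^{-D}S_w+S_r}{X},\qquad M(t):=\int_0^tm_\nu,$$

with $\bar\omega:=e^{-D}$ when $X=0$. Finally let

$$W:=V(S)+S_hK\ge0,\qquad Z:=Y+W,\qquad Q:=\int\omega_Ti_T\,dP+\bar\omega W .$$

**Lemma 3.** *One has $Z\ge nE_0e^{-M}$, and $Qe^{M}$ is nondecreasing.*

*Proof.* Between switching times, $\dot W=-RXY+(1-m_\nu)Y$ and $\dot Y=RXY-Y$. So $\dot Z=-m_\nu Y\ge-m_\nu Z$. Together with (7), this proves the first claim.

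The weight $\bar\omega$ is constant between switching times, because $S_w$ and $S_r$ decay at the same relative rate. At a switching time $S_w$ can only drop and $S_r$ can only rise, so $\bar\omega$ and $Q$ can only jump upwards.

By (6), $I_rS_w\le I_wS_r$, which gives $\tilde Y:=e^{-D}I_w+I_r\le\bar\omega Y$. For a confined cohort, $\omega_Ti_T$ is constant. Hence, between switching times,

$$\dot Q=\bar\omega RXY-\tilde Y+\bar\omega\dot W=(1-m_\nu)\bar\omega Y-\tilde Y\ge-m_\nu\tilde Y\ge-m_\nu Q .\qquad∎$$

We have $Q(0)\ge e^{-D}E_0$, while $Q=E_\infty$ and $M=D$ for large $t$. Thus $E_\infty\ge e^{-2D}E_0$, that is, $D^\sharp\le2D$. The inequality $D^\sharp>D$ comes from Theorem 1. More generally,

$$E_\infty\ge\big(I_r(t)+\bar\omega(t)W(t)\big)\exp\Big(-\int_t^\infty m_\nu\Big)\qquad\text{for all }t\ge0. \tag{13}$$

**Lemma 4.** *For every $a\ge0$, $\ E_\infty\ge c\,e^{-D}\,P([0,a])\,P((a+D+1,\infty))$.*

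*Proof.* Put $\theta:=P([0,a])$ and $t_1:=a+D+1$. On $[t_1-1,t_1]$ we have $S_r\ge c\theta$, hence $\bar\omega\ge c\theta$. Therefore

$$Q(t_1)\ge I_r(t_1)\ge c\theta\int_{t_1-1}^{t_1}Y .$$

Also $Q(t_1)\ge e^{-1}Q(t)\ge c\theta W(t)$ for $t$ in this interval. It follows that

$$Q(t_1)\ge c\theta\int_{t_1-1}^{t_1}Z\ge c\theta\,n(t_1)e^{-M(t_1)}.$$

We conclude with $E_\infty e^D\ge Q(t_1)e^{M(t_1)}$. ∎

### 5.2 Two consecutive shifts

Consider $P=(1-\theta)\delta_T+\theta\delta_{T+D}$, and call the two cohorts A and B. They have no contact during $[T,T+2D)$. In each shift, the active cohort follows the uncontrolled SIR equations, and the infected mass of the other is multiplied by $e^{-D}$.

**Case 1.** Choose $T$ with $\zeta(T)=z:=\min\{\frac12,\zeta^*\}$, and let $\theta_0:=(z+\rho-1)/\rho$. Let $F(\theta)$ be the total final susceptible proportion when A is withdrawn for good. This function is continuous and strictly decreasing, and $F(\theta_0)=S_h$.

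For $\theta$ near $\theta_0$, cohort A alone is subcritical, because $R(1-\theta_0)\bar S(T)=1-z$. Hence $S(T+2D)\to F(\theta)$ as $D\to\infty$. The intermediate value theorem gives $\theta_D\to\theta_0$ such that $S(T+2D)=S_h$ exactly. Then $E_\infty=I(T+2D)$.

During the first shift, the infected mass of B decays at the asymptotic rate $1-z+o(1)$. During the second, that of A decays at a rate at least $z+o(1)$. So

$$E_\infty\le e^{-(2-z+o(1))D}+e^{-(1+z+o(1))D},$$

and $\liminf D^\sharp/D\ge1+z$.

**Case 2 with $\xi\le\frac12$.** The uncontrolled orbit converges to the curve $I=1-S+S_h\ln S$. Along this curve, the root of (3) tends to $0$ as $S\to S_h$, and to $1-\xi\ge\frac12$ as $S\to1$. Apply the previous construction at a fixed level of $\bar S$ where the root is arbitrarily close to $\frac12$. This gives $\liminf D^\sharp/D\ge\frac32$.

**Case 2 with $\xi>\frac12$.** The inequality $x\coth x>1$ at $x=(R-1)/2$ gives $R-1>2\xi$. Put $r:=R-1-\xi$ and $a:=(2\xi-1)/(R-1)\in(0,1)$. Then

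$$\lambda^*:=\frac{\xi(R-2\xi)}{R-1}=\xi(1-a)=1-\xi+ra,\qquad 2\lambda^*-1=a(R-1-2\xi)>0 .$$

As $ra<1$, there is a date $T<t_h$ with $\bar I(T)=e^{-raD}$, and $\bar S(T)\to1$.

Take $\theta_0:=1-\xi/R$. The infected mass of B first grows at rate $r+o(1)$, and its wave occurs at time $T+(a+o(1))D$. The identity $(R-\xi)e^{1-R}=1-\xi$ shows that this wave leaves a susceptible mass $(1-\xi)S_h+o(1)$ in B. The infected mass of B then decays at rate $\xi+o(1)$.

Cohort A holds a susceptible mass $\xi S_h+o(1)$, so the total tends to $S_h$. Tuning $\theta_D\to\theta_0$ as in Case 1, we obtain

$$E_\infty\le e^{-(1+\xi(1-a)+o(1))D}+e^{-(ra+2-\xi+o(1))D}=e^{-(1+\lambda^*+o(1))D}.$$

### 5.3 Scaling limit of efficient policies

Fix $\lambda\in(0,1]$, and consider a sequence $D\to\infty$ with policies satisfying

$$E_\infty\le e^{-(1+\lambda)D}.$$

We must bound $\lambda$. Notice that $S_\infty\to S_h$. We pass to subsequences freely.

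**Step 1: the dates.** By Lemma 4, $P([0,a])\,P((a+D+1,\infty))\to0$ uniformly in $a$. Once centred at a median and divided by $D$, the dates are therefore tight, and the support of any limit law has diameter at most $1$. By (6), $d\nu/dP$ is bounded above and below.

Place a new origin $t_0\ge0$ at the left end of the limiting support, less a margin $o(D)$. If the margin is large enough, then $P([0,t_0))\to0$. The law of $(T-t_0)/D$ under $\nu$ converges to a law $\bar\nu$, whose support $\Sigma$ satisfies $0\in\Sigma\subset[0,1]$.

We have $(1-u)I\le m_SI+\int\chi_Ti_T\,dP$ and $\int i_T\,dt\le1$. Hence

$$E(t)=E_0-o(1)\quad\text{uniformly on }[0,t_0]. \tag{14}$$

Moreover $S_h-o(1)\le S\le S_0$, so $V(S)\le V(S_0)+o(1)$. In case 1, (14) therefore gives $I\ge I_0-o(1)$ on $[0,t_0]$. Then $t_0$ is bounded by (5), and we may take $t_0=0$.

**Step 2: the prevalence.** By (6), $S_w\le\hat sY/j\le X$, so

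$$RS_w-1\le\frac d{dt}\ln j\le RX-1. \tag{15}$$

The functions $z\mapsto-D^{-1}\ln j(t_0+zD)$ are thus uniformly Lipschitz. They converge uniformly on $[0,1]$ to a function $L\ge0$, which may be identically $+\infty$.

Suppose that $L$ is finite. For $z<1$ we have $X-S_w\le P([0,t_0))\to0$, and $S_w$ is nonincreasing. So $L$ is convex. Furthermore $S_w(t)\ge S_\infty\,\nu((t,\infty))$, so

$$L'(z)\le\bar\nu([0,z])\quad\text{almost everywhere}. \tag{16}$$

**Step 3: each cohort limits the gain.** Let $G(z):=\int(z'-z)_+\,d\bar\nu(z')$. Take $z\in\Sigma$ and $\varepsilon>0$. The cohorts with dates in $t_0+D[(z-\varepsilon)_+,z+\varepsilon]$ have total mass bounded below. At time $t:=t_0+(z+\varepsilon+1)D$ they are all released, and they satisfy

$$i_T(t)\ge j\big(t_0+(z-\varepsilon)_+D\big)\,e^{-(1+2\varepsilon)D}.$$

Also $\int_t^\infty m_\nu=(G(z+\varepsilon)+o(1))D$. Applying (13) and letting $\varepsilon\to0$ gives

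$$\lambda\le L(z)+G(z),\qquad z\in\Sigma. \tag{17}$$

At $z_1:=\max\Sigma$, (16) and (17) give $\lambda\le L(z_1)\le L(z)+z_1-z-G(z)$. Adding (17), we obtain

$$2\lambda\le2L(z)+1-z,\qquad z\in\Sigma. \tag{18}$$

**Step 4: the wave ends early.** We claim that, for $z\in(1-\lambda,1]$ and $t:=t_0+zD$,

$$S(t)\to S_h,\qquad\int_t^\infty I\to0. \tag{19}$$

Let $t_2:=t_0+(2+\varepsilon)D$, with $0<\varepsilon<z-1+\lambda$. At time $t_2$, all but a mass $o(1)$ is released, and $\int_{t_2}^\infty m_\nu=o(D)$. By (13), $S(t_2)\to S_h$ and $I_r(t_2)\le e^{-(1+\lambda-o(1))D}$. On the other hand, (1) gives

$$I_r(t_2)\ge e^{-(t_2-t)}\big(I(t)+S(t)-S(t_2)-o(1)\big).$$

Since $2+\varepsilon-z<1+\lambda$, it follows that $I(t)+S(t)-S_\infty\to0$. This is (19).

### 5.4 Upper bound for fixed initial data

Here $t_0=0$ and $L(0)=0$. So (18) gives $\lambda\le\frac12$, and (17) gives $\lambda\le\bar\nu((0,1])$.

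Fix $z\in(0,1)$ with $\bar\nu((z,1])>0$, and let $t:=zD$. Since $\nu((t,\infty))\le X(t)/S_\infty$, it suffices to prove that $\limsup RX(t)\le\zeta^*$. Letting $z\to0$ will then give $\lambda\le\zeta^*$.

Nobody is released before time $D$, so $Y=nj$ and $X=n\hat s$ until then. In the variable $h:=R\int_0^{\,\cdot}Y\le R$, the equations integrate to

$$\hat s=S_0e^{-h},\qquad j=S_0+I_0-S_0e^{-h}-S_h\int_0^h\frac{dh'}{n}. \tag{20}$$

Thus $j$ is a concave function of $h$, equal to $I_0$ at $h=0$.

As $n(t)$ is bounded below, $\int_0^tj\le1/n(t)$ is bounded. So $j$ takes a value $o(1)$ before time $t$. By concavity, its slope in $h$ is at most $-c$ from then on. Therefore $j(t)\to0$, and $h$ increases by $o(1)$ between times $t$ and $D$. By (19) at time $D$, $S(t)\to S_h$.

By Helly's theorem we may assume that $h(t)\to H$, that $n(t)\to n_*>0$, and that the profiles $n$ converge to a function $n:[0,H]\to[n_*,1]$. In the limit,

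$$S_h\int_0^H\frac{dh}n=S_0+I_0-S_0e^{-H},\qquad\int_0^HnS_0e^{-h}\,dh=S_0-S_h, \tag{21}$$

and $X(t)\to n_*S_0e^{-H}$. The profile $n$ is not almost everywhere equal to $1$, because the uncontrolled epidemic ends below $S_h$.

Write $1/n=\vartheta+(1-\vartheta)/n_*$ with $0\le\vartheta\le1$, and put $h_1:=\int_0^H\vartheta<H$. Replace $n$ by the step profile equal to $1$ before $h_1$ and to $n_*$ afterwards. This preserves the first integral in (21). It does not decrease the second one, because $n\le\vartheta+(1-\vartheta)n_*$ and $e^{-h}$ is decreasing. The step profile thus describes a single withdrawal whose epidemic ends at $h=H$, after at least $S_0-S_h$ infections.

Now move the step from $h_1$ down to $0$. By (20), the zero $H'$ of $j$ varies continuously and satisfies $H'\le H$. When the step is at $0$, the number of infections is $n_*S_0(1-e^{-H'})$, which is at most $S_0-S_h$ by (21).

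Some intermediate position therefore gives exactly $S_0-S_h$ infections. It corresponds to a date $T<t_h$, and

$$\zeta^*\ge\zeta(T)=Rn_*S_0e^{-H'}\ge Rn_*S_0e^{-H}=\lim RX(t).$$

This proves case 1.

### 5.5 Upper bound for a small initial prevalence

Assume that $\lambda>\frac12$. We show that $\xi>\frac12$ and $\lambda\le\lambda^*$.

By (18), $L>0$ on $\Sigma$. In particular $I(t_0)\le Cj(t_0)\to0$. Then (14) and $S\ge S_h-o(1)$ give $S(t_0)\to1$, so $\int_0^{t_0}I\to0$. On the other hand $\int_0^\infty I\to1-S_h$. In view of (19) at $z=\frac12$, the function $L$ is finite and vanishes at some $a\in[0,\frac12]$.

By convexity, the zeros of $L$ in $[0,\frac12]$ form an interval, and this interval is disjoint from $\Sigma$. Enclose it in the interior of an interval $[a',b']\subset(0,1)\setminus\Sigma$. Outside the time interval $\mathcal J:=t_0+D[a',b']$, the integral of $I$ tends to $0$.

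Up to a mass $o(1)$, each cohort is either confined throughout $\mathcal J$ or waiting throughout $\mathcal J$. Cohorts of the first kind have $s_T(\infty)\to1$ and $\int i_T\,dt\to0$, uniformly. Hence $\int Y\to1-S_h$, and cohorts of the second kind have $s_T(\infty)\to e^{1-R}$. The limiting mass $\mu$ of the first kind thus satisfies

$$\mu+(1-\mu)e^{1-R}=S_h.$$

This means that $R\mu=\xi$, and so $\bar\nu([0,a'])=\xi\in(0,1)$.

Let $(z_A,z_B)$ be the gap of $\Sigma$ containing $a$. In this gap, $RX\le R-\xi+o(1)$. By (15) and (16), $-(R-1-\xi)\le L'\le\xi$ there, and so

$$L(z_A)\le(R-1-\xi)a,\qquad L(z_B)\le\xi(z_B-a).$$

Inequality (18) gives $L(z_B)>z_B/2$, whence $\xi>\frac12$. Moreover $G(z_A)\le1-\xi$ and $G(z_B)\le(1-\xi)(1-z_B)\le\xi(1-z_B)$. Applying (17) at $z_A$ and at $z_B$ yields

$$\lambda\le1-\xi+(R-1-\xi)a,\qquad\lambda\le\xi(1-a).$$

Multiply the first inequality by $\xi$ and the second by $R-1-\xi$, and add them. The result is $(R-1)\lambda\le\xi(R-2\xi)$. This completes the proof of Theorem 4. ∎

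## 6. Conclusion

In the homogeneous SIR model, a common starting date is optimal when distancing acts on only one side of a contact. When it acts on both, some protection is wasted on pairs in which both people are confined. Staggering then does better, provided the best common date is not the initial time. For $p,q<1$, the benefit is proportional to $D$ for short durations and remains bounded for long ones. Only total lockdown keeps a benefit proportional to $D$, because it allows two cohorts to be separated completely.

For $pq>0$, we have not determined the optimal policy at intermediate durations. We also do not know whether $D^\sharp\le\kappa D$ holds for all parameters. The theorems above prove it when $pq=0$, when $p=q=1$, and for fixed data when $D$ is small enough or large enough. Finally, the model ignores households, latency and hospital capacity, all of which would matter in practice.

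## References

1. P.-A. Bliman and M. Duprez. How best can finite-time social distancing reduce epidemic final size? *J. Theoret. Biol.* 511:110557, 2021.
2. P.-A. Bliman, M. Duprez, Y. Privat and N. Vauchelet. Optimal immunity control and final size minimization by social distancing for the SIR epidemic model. *J. Optim. Theory Appl.* 189:408–436, 2021.
3. T. Britton and L. Leskelä. Optimal intervention strategies for minimizing total incidence during an epidemic. *SIAM J. Appl. Math.* 83, 2023. arXiv:2202.07780.
4. F. Di Lauro, I. Z. Kiss and J. C. Miller. Optimal timing of one-shot interventions for epidemic control. *PLoS Comput. Biol.* 17:e1008763, 2021.
5. J. Ely, A. Galeotti and J. Steiner. Rotation as contagion mitigation. *Management Sci.* 67, 2021.
6. V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14:153–158, 1969.
7. Y. Feng, G. Iyer and L. Li. Scheduling fixed length quarantines to minimize the total number of fatalities during an epidemic. *J. Math. Biol.* 82:69, 2021.
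8. J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.
9. D. I. Ketcheson. Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention. *J. Math. Biol.* 83, 2021.
10. D. Meidan, N. Schulmann, R. Cohen, S. Haber, E. Yaniv, R. Sarid and B. Barzel. Alternating quarantine for sustainable epidemic mitigation. *Nat. Commun.* 12:220, 2021.
11. S. Sheffield. Best and worst policy control in low-prevalence SEIR. arXiv:2009.07792, 2020.
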